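# On asymptotically optimal stage-cost weights for MPC without terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the horizon of model predictive control (MPC) without terminal ingredients can be shortened by weighting the stage costs. We consider fixed-horizon schemes that re-optimize at every step, and the class of systems that are globally exponentially controllable with respect to the stage cost, with overshoot $C>1$ and decay factor $\sigma\in(0,1)$. For every profile of $M\ge2$ positive weights, we compute the exact worst-case decay factor of the closed loop. We then give an explicit profile whose factor is $\sigma(1+4(C-1)/M)$, so that it is stabilizing for $M>M_0:=4(C-1)\sigma/(1-\sigma)$. No positive profile stabilizes the whole class if $M\le\max\{M_0/2,\,M_0-2C-2\}$. Under fast sampling, with $C$ fixed, $\sigma=e^{-\kappa\delta}$ and $\delta\to0$, the shortest stabilizing prediction time therefore tends to exactly $4(C-1)/\kappa$. It diverges if the weights are required to be nondecreasing. Finally, assuming only local controllability, we use the profile as an optimized tail and obtain certified regions of recursive feasibility and stability, together with suboptimality bounds.

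## I. Introduction

Stability of model predictive control (MPC) is usually enforced by a terminal cost and a terminal constraint [1]. Schemes that omit them avoid their offline design, but may need a long horizon. How long it must be, and what can be done to shorten it, are basic questions for these schemes.

For uniform weights the answer is known. Suppose that the stage cost can be driven to zero with overshoot $C$ and decay factor $\sigma$, and let $\gamma=C/(1-\sigma)$. The analysis of [2], [3] yields a horizon that is sharp in the worst case and, for $C$ bounded away from one, of order $\gamma\ln\gamma$. Because of the logarithm, the required prediction *time* tends to infinity as the sampling period tends to zero [4], [5].

Several remedies change the assumptions or the implementation. One can add a growth condition [4], apply several inputs in open loop [3], [5], or make the horizon a decision variable [6]. If a stabilizing controller is known, its cost over more than $\ln C/\ln(1/\sigma)$ steps is a relaxed control Lyapunov function (CLF) [7].

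Weighting the stage costs needs none of these changes. A weight on the last stage is studied in [3], [8], and exponential weights in continuous time in [9]. Polynomially increasing weights are shown to be stabilizing in [10] when the origin is reachable and the stage cost is itself a local CLF.

Most recently, Perez, Sanchez, Fele and Limon [11] multiply an optimized tail by a constant and show that the certified region grows with this constant. They assume a tail long enough for the unweighted scheme to be locally stabilizing. Like the works above, [11] analyzes a prescribed nondecreasing family of weights. This leaves open which weights are best and how short they can make the tail.

In this note, we optimize over all positive weight profiles. For globally exponentially controllable systems, we prove the following.

1. A scalar recursion gives the exact worst-case decay factor of any profile (Theorem 5).
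2. An explicit profile is stabilizing for every horizon $M\ge2$ above $M_0=4(C-1)\sigma/(1-\sigma)$. No profile lowers this threshold by more than a factor of two, or by more than $2C+2$ steps. The optimal prediction time under fast sampling is thus finite, and we determine it exactly (Theorem 7).
3. Monotone profiles lose a logarithmic factor: nondecreasing ones as $\sigma\to1$, and nonincreasing ones as $C\to\infty$ (Proposition 8).
4. Applied to a small power of the stage cost, the profile needs only four times the horizon $\ln C/\ln(1/\sigma)$ of [7], and no known controller. The resulting problem is in general nonconvex (Corollary 9).

The same horizons suffice for local stability under local controllability. In that setting the profile can replace the tail of [11] (Theorem 11 and Proposition 12).

Our comparison of value functions follows the relaxed dynamic programming approach of [12]. The idea of realizing a worst-case bound by a tailored system comes from [2, Theorem 5.3], and the sublevel-set argument from [13], [11]. Tapered weights have been used for other purposes, in economic MPC [14] and in Gramian-based stabilization of linear systems [15]. To our knowledge, the explicit profile and the lower bound over all profiles are new.

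Section II states the problem. Section III contains the analysis, Section IV evaluates the bounds on an example, and Section V concludes.

*Notation.* We write $s_+=\max\{s,0\}$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb R_{\ge0}$ that vanish at zero. A minimum over the empty set is $+\infty$.

## II. Problem definition

### A. Setup

We study the system
$$x(k+1)=f(x(k),u(k)),\qquad x(0)=x, \tag{1}$$
with a closed state constraint set $\mathbb X\subseteq\mathbb R^n$ and a compact input set $\mathbb U\subseteq\mathbb R^m$, both containing the origin. The map $f:\mathbb R^n\times\mathbb U\to\mathbb R^n$ and the stage cost $\ell:\mathbb X\times\mathbb U\to\mathbb R_{\ge0}$ are continuous and vanish at $(0,0)$.

For $N\in\mathbb N\cup\{\infty\}$, let $\mathbb U_N(x)$ be the set of input sequences of length $N$ whose trajectories from $x$ stay in $\mathbb X$. It is compact for finite $N$, so all feasible finite-horizon problems below have minimizers. Put $\ell^*(x):=\min_{u\in\mathbb U}\ell(x,u)$.

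**Assumption 1.** For some $\xi_1,\xi_2\in\mathcal K_\infty$, we have $\xi_1(\|x\|)\le\ell^*(x)\le\xi_2(\|x\|)$ on $\mathbb X$.

**Assumption 2.** There are $C>1$, $\sigma\in(0,1)$ and $\varepsilon\in(0,\infty]$ such that every $x\in\mathbb X$ with $\ell^*(x)\le\varepsilon$ admits $\boldsymbol u\in\mathbb U_\infty(x)$ with
$$\ell(x(k),u(k))\le C\sigma^k\ell^*(x),\qquad k\ge0 .$$

This is the exponential controllability condition of [2], [3], in a form that may be local. The controller uses $C$ and $\sigma$, but not the sequence $\boldsymbol u$. We denote by $\mathcal S(C,\sigma)$ the class of all $(f,\ell,\mathbb X,\mathbb U)$, of any dimension, that satisfy both assumptions with $\varepsilon=\infty$.

### B. Stabilizing MPC without terminal constraints

We call a scheme *stabilizing for $\mathcal S(C,\sigma)$* if it makes the origin asymptotically stable on $\mathbb X$ for every member of the class and every selection of minimizers. Our benchmark is the following consequence of [3, Theorems 4.2 and 5.4].

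**Proposition 3.** Let $\gamma_i=C(1-\sigma^i)/(1-\sigma)$. Unweighted MPC with horizon $M\ge2$ is stabilizing for $\mathcal S(C,\sigma)$ if
$$\gamma_M\prod_{i=2}^M\Big(1-\frac1{\gamma_i}\Big)<1. \tag{2}$$

### C. MPC formulation

A *profile* of length $M\ge2$ is a vector $w=(w_0,\dots,w_{M-1})$ of positive numbers. For $k=0,\dots,M-1$, define
$$W_k(x):=\min_{\boldsymbol u\in\mathbb U_{M-k}(x)}\ \sum_{j=0}^{M-1-k}w_{k+j}\,\ell(x(j),u(j)), \tag{3}$$
and let $W_M:=0$. The feedback $\mu_w(x)$ is the first input of a minimizer for $W_0(x)$. Our goal is to find the smallest length $M^\star(C,\sigma)$ of a profile for which $\mu_w$ is stabilizing for $\mathcal S(C,\sigma)$.

With $w_M:=0$ and $B_M:=0$, put
$$B_k:=Cw_k+\sigma B_{k+1},\qquad p_k:=\frac{w_k}{B_k},\qquad \rho_k:=\frac{w_{k+1}}{w_k} \tag{4}$$
for $k\le M-1$. Thus $B_k=C\sum_{j\ge k}\sigma^{j-k}w_j$ and $0<p_k\le1/C$. Starting from $z_{M-1}:=0$, define
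$$z_k:=\min\{\rho_k,\ (1-p_k)z_{k+1}+p_k\rho_k\},\qquad r(w):=\frac{1-p_0}{z_0}. \tag{5}$$
Note that $z_0>0$ because $M\ge2$.

To treat the local and global cases together, let
$$\beta:=\varepsilon\min_{0\le k<M}B_k,\qquad \hat W_k:=\min\{W_k,\beta\},\qquad \Omega:=\{x\in\mathbb X:W_0(x)\le\beta\}.$$
If $\ell^*(x)\le\varepsilon$, Assumption 2 gives $W_k(x)\le B_k\ell^*(x)$. Otherwise $\beta\le B_k\ell^*(x)$. Hence
$$\hat W_k(x)\le B_k\ell^*(x),\qquad x\in\mathbb X,\quad k\le M-1. \tag{6}$$
Moreover, $\Omega$ contains $\{x\in\mathbb X:\ell^*(x)\le\beta/B_0\}$, which is a neighborhood of the origin in $\mathbb X$. If $\varepsilon=\infty$, then $\Omega=\mathbb X$.

**Lemma 4.** Under Assumption 2, $W_{k+1}\ge z_k\hat W_k$ on $\mathbb X$ for $k=0,\dots,M-1$.

*Proof.* We use backward induction, the case $k=M-1$ being trivial. Let $k\le M-2$ and assume, without loss of generality, that $W_{k+1}(x)<\infty$. Let $u$ be an optimal first input for $W_{k+1}(x)$, and put $X=w_k\ell(x,u)$ and $Y=\hat W_{k+1}(f(x,u))$. The induction hypothesis gives
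$$W_{k+1}(x)=\rho_kX+W_{k+2}(f(x,u))\ge\rho_kX+z_{k+1}Y .$$
Dynamic programming gives $X+Y\ge\hat W_k(x)$, and (6) gives $X\ge p_k\hat W_k(x)$.

If $\rho_k\le z_{k+1}$, the right-hand side is at least $\rho_k\hat W_k(x)$. Otherwise it equals $(\rho_k-z_{k+1})X+z_{k+1}(X+Y)$, which is at least $\big((1-p_k)z_{k+1}+p_k\rho_k\big)\hat W_k(x)$. ∎

## III. Theoretical analysis

### A. Worst-case decay of a profile

We first show that $r(w)$ describes the worst closed loop exactly. Write $x_t,u_t$ for the closed-loop state and input at time $t$.

**Theorem 5.** Let $w$ be a profile and $r=r(w)$.

i) Let Assumptions 1 and 2 hold, and let $r<1$. Then $\Omega$ is invariant under $\mu_w$, the origin is asymptotically stable on $\Omega$, and
$$\ell(x_t,u_t)\le\frac{B_0}{w_0}\,r^t\,\ell^*(x_0),\qquad x_0\in\Omega. \tag{7}$$
If $\varepsilon=\infty$, then (7) holds on $\mathbb X$ whatever the value of $r$.

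ii) For every $\theta\in(0,r]$, some member of $\mathcal S(C,\sigma)$ has closed-loop solutions $x_t=\theta^tx_0$ with $x_0\ne0$ arbitrarily small. If $\theta<r$, the optimal first input along these solutions is unique.

In particular, $\mu_w$ is stabilizing for $\mathcal S(C,\sigma)$ if and only if $r(w)<1$.

*Proof.* i) Let $x\in\Omega$, $u=\mu_w(x)$ and $x^+=f(x,u)$. By Lemma 4 and (6),
$$z_0\hat W_0(x^+)\le W_1(x^+)=W_0(x)-w_0\ell(x,u)\le(1-p_0)W_0(x). \tag{8}$$
So $\hat W_0(x^+)\le rW_0(x)$. If $r<1$ or $\beta=\infty$, this is smaller than $\beta$. Then $x^+\in\Omega$ and $W_0(x^+)\le rW_0(x)$. Since $w_0\ell(x_t,u_t)\le W_0(x_t)$ and $W_0(x_0)\le B_0\ell^*(x_0)$, we obtain (7). For $r<1$, Assumption 1 turns (7) into asymptotic stability.

ii) Call $k\le M-1$ *final* if $k=M-1$ or $\rho_k\le z_{k+1}$. Then $z_k=\rho_k$ for final $k$, and $z_k=(1-p_k)z_{k+1}+p_k\rho_k$ otherwise.

Take $\mathbb X=\mathbb R^{M+1}$ with unit vectors $e_0,\dots,e_M$, and let
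$$\mathbb U=\{0,1,2\},\qquad f(x,u)=A_ux,\qquad \ell(x,u)=\sum_{k=0}^Mc_{u,k}\,|e_k^\top x|,$$
with the following data.

| Pair $(k,u)$ | $c_{u,k}$ | $A_ue_k$ |
|---|---|---|
| $k=M$, any $u$ | $1$ | $\sigma e_M$ |
| $k<M$, $u=0$ | $C$ | $C\sigma e_M$ |
| $k=0$, $u=2$ | $1$ | $\theta e_0$ |
| remaining pairs, $k$ final | $1/p_k$ | $0$ |
| remaining pairs, $k$ not final | $1$ | $\frac{B_k-w_k}{B_{k+1}}e_{k+1}$ |

All $c_{u,k}$ are at least one, so $\|x\|_1\le\ell^*(x)\le C\|x\|_1$. The constant input $0$ gives $\ell(x(j),0)\le C\sigma^j\|x\|_1$. The system therefore belongs to $\mathcal S(C,\sigma)$. Its value functions are positively homogeneous of degree one.

Consider the problem defining $W_k(e_k)$, for $k=M-1,\dots,0$. We claim that every first input, except $u=2$ at $k=0$, has optimal total cost $B_k$. For $u=0$, the cost is $C\sum_{j\ge k}\sigma^{j-k}w_j=B_k$. For the remaining inputs, it is $w_k/p_k=B_k$ if $k$ is final. If $k$ is not final, backward induction gives $W_{k+1}(e_{k+1})=B_{k+1}$, so the cost is $w_k+(B_k-w_k)=B_k$.

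Next, we claim that $W_{k+1}(e_k)\le z_kB_k$. This is trivial for $k=M-1$. For smaller $k$, use $u=1$. If $k$ is final, the cost is $w_{k+1}/p_k=\rho_kB_k$. Otherwise, by backward induction, it is at most $w_{k+1}+(B_k-w_k)z_{k+1}=z_kB_k$.

In the MPC problem at $e_0$, the inputs $0$ and $1$ thus cost $B_0$, while the input $2$ costs
$$w_0+\theta W_1(e_0)\le(p_0+\theta z_0)B_0\le B_0 .$$
The last inequality is strict if $\theta<r$. By homogeneity, $u=2$ is optimal on the whole ray through $e_0$, which gives $x_t=\theta^tx_0$.

For the last assertion, use i) if $r<1$, and ii) with $\theta=1$ if $r\ge1$. ∎

For uniform weights, $p_k=1/\gamma_{M-k}$ and $1-z_0=\prod_{i=2}^M(1-1/\gamma_i)$. The condition $r<1$ then reduces to (2).

### B. Optimal weights

It remains to minimize $r(w)$. This is made possible by the change of variables
$$a_k:=Cp_k,\qquad s_k:=1-a_k-\sigma z_k,\qquad d_k:=Cs_k+(C-1)a_k,$$
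$$H_k:=\frac{C(C-1)}{d_k},\qquad y_k:=\frac{(C-1)a_k}{d_k}.$$

**Lemma 6.** For every profile and all $k\le M-1$, we have $s_k\ge0$, $d_k>0$ and $y_k\in(0,1]$. Also $d_{M-1}=C-1$, $H_{M-1}=C$ and $y_{M-1}=1$. For $k\le M-2$, with $g_k:=y_k(1-y_{k+1})$,
$$d_k\ge(1-p_k)d_{k+1}, \tag{9}$$
$$H_k-H_{k+1}\le g_k, \tag{10}$$
$$y_k-y_{k+1}\le g_k\min\{1,C/H_k\}. \tag{11}$$
Finally, $\nu:=H_0-C+1-y_0$ is positive, and
$$\frac{\sigma}{r(w)}=1-\frac{d_0}{C-a_0},\qquad r(w)=\sigma\Big(1+\frac{C-1}{\nu}\Big). \tag{12}$$

*Proof.* See the Appendix. ∎

By (10), each stage adds at most $y_k(1-y_{k+1})$ to $\nu$. For constant $y_k$ this is at most $1/4$, with equality at $y_k=1/2$, and (11) limits what can be gained by oscillating. The choice $y_k=1/2$ for $k\le M-2$ corresponds to the profile $w^\star$ given by $w^\star_0=1$ and
$$\frac{w^\star_{k+1}}{w^\star_k}=\frac1\sigma\cdot\frac{M-k+2C-2}{M-k+4C-3}\quad(0\le k\le M-3),\qquad \frac{w^\star_{M-1}}{w^\star_{M-2}}=\frac1\sigma . \tag{13}$$
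The following theorem is our main result.

**Theorem 7.** Let $C>1$, $\sigma\in(0,1)$, $M\ge2$ and $M_0:=4(C-1)\sigma/(1-\sigma)$.

i) The profile (13) satisfies
$$r(w^\star)=\sigma\Big(1+\frac{4(C-1)}{M}\Big).$$
It is stabilizing for $\mathcal S(C,\sigma)$ if and only if $M>M_0$.

ii) Every profile $w$ of length $M$ satisfies
$$r(w)\ge\sigma\Big(1+\frac{4(C-1)}{M+\min\{M,\,2C+2\}}\Big).$$
None is stabilizing for $\mathcal S(C,\sigma)$ if $M\le\max\{M_0/2,\ M_0-2C-2\}$.

iii) For fixed $C>1$ and $\kappa>0$,
$$\lim_{\delta\downarrow0}\ \delta\,M^\star(C,e^{-\kappa\delta})=\frac{4(C-1)}{\kappa}.$$

*Proof.* i) Let $n_k=M-k+4C-2$. We claim that, for $k\le M-2$,
$$B_k=\frac{n_kw^\star_k}{2},\qquad 1-\sigma z_k=\frac{4C-2}{n_k}. \tag{14}$$
For $k=M-2$ we have $n_k=4C$, $B_k=2Cw^\star_k$ and $\sigma z_k=p_k=1/(2C)$, so (14) holds.

Let $k\le M-3$ and assume (14) at $k+1$. Since $n_{k+1}=n_k-1$ and $\sigma\rho_k=(n_k-2C)/(n_k-1)$, equation (4) gives
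$$B_k=Cw_k^\star+\tfrac12(n_k-2C)w^\star_k=\tfrac12n_kw^\star_k .$$
Furthermore, $\sigma(\rho_k-z_{k+1})=(2C-1)/(n_k-1)>0$. The minimum in (5) is therefore attained by its second entry, and
$$1-\sigma z_k=\frac{4C-2}{n_k-1}-\frac2{n_k}\cdot\frac{2C-1}{n_k-1}=\frac{4C-2}{n_k}.$$
This proves (14). At $k=0$ we get $p_0=2/n_0$ and $\sigma z_0=M/n_0$. Hence $r(w^\star)=\sigma(n_0-2)/M$, as claimed. The threshold follows from Theorem 5.

ii) By (12) and Theorem 5, it suffices to prove that $\nu\le M/2$ and $\nu\le(M+2C+2)/4$.

Summing (10) and using $y_{M-1}=1$, we obtain
$$\nu\le\sum_{k=0}^{M-1}y_k(1-y_{k+1}),$$
where the indices in this sum are read modulo $M$. Two cyclically consecutive terms add up to at most $(1-y_{k+1})+y_{k+1}=1$. Thus $\nu\le M/2$.

For the second bound, let $\psi(y)=\frac12(y-\frac12)(1-|y-\frac12|)$. We claim that, for all real $y,y'$,
$$y(1-y')-\tfrac12(y-y')_+^2\le\tfrac14+\psi(y)-\psi(y'). \tag{15}$$
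With $\eta=y-\frac12$ and $\eta'=y'-\frac12$, this is equivalent to
$$2\eta\eta'+\eta'|\eta'|-\eta|\eta|+(\eta-\eta')_+^2\ge0 .$$
If $\eta\ge\eta'$, the left-hand side equals $(\eta^2-\eta|\eta|)+(\eta'^2+\eta'|\eta'|)\ge0$. If $\eta<0<\eta'$, it equals $(\eta+\eta')^2$. In the remaining case, $\eta\eta'\ge0$ and $\eta'|\eta'|\ge\eta|\eta|$. This proves (15).

Now define, for $h>0$,
$$F(h):=\int_C^h\Big(1-\tfrac12\min\{1,C/\tau\}^2\Big)\,d\tau .$$
This function is convex and increasing, with $F(C)=0$ and $F(h)\ge h-3C/2$. Since $0\le g_k\le1$, inequality (11) implies $(y_k-y_{k+1})_+^2\le g_k\min\{1,C/H_k\}^2$. Using convexity, (10) and (15), we find
$$\begin{aligned}
F(H_k)-F(H_{k+1})&\le F'(H_k)(H_k-H_{k+1})\le F'(H_k)\,g_k\\
&\le g_k-\tfrac12(y_k-y_{k+1})_+^2\\
&\le\tfrac14+\psi(y_k)-\psi(y_{k+1}).
\end{aligned}$$
Since $\psi(0)=-\frac18$, $\psi(1)=\frac18$ and $\psi'\le\frac12$, we have $\psi(y_0)-\psi(1)\le y_0-\frac14$. Summing over $k=0,\dots,M-2$ therefore gives
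$$H_0-\frac{3C}2\le F(H_0)\le\frac{M-2}4+y_0 ,$$
which is $\nu\le(M+2C+2)/4$.

iii) By i) and ii), $M_0-2C-2<M^\star\le M_0+2$. For $\sigma=e^{-\kappa\delta}$, we have $\delta M_0=4(C-1)\delta/(e^{\kappa\delta}-1)\to4(C-1)/\kappa$. ∎

If $\sigma=e^{-\kappa\delta}$, $\delta\to0$, $M\delta\to T$ and $k\delta\to\tau<T$, then (13) gives
$$w^\star_k\to e^{\kappa\tau}(1-\tau/T)^{2C-1}.$$
For $\kappa T>2C-1$, this function first rises and then falls to zero. The next result shows what is lost by omitting either phase.

**Proposition 8.** Let $w$ be a profile of length $M$ that is stabilizing for $\mathcal S(C,\sigma)$, and let $\gamma=C/(1-\sigma)$.

i) If $w$ is nondecreasing, then
$$(M-1)\ln\frac1\sigma>(C-1)\ln\frac1{1-\sigma}-C\ln\frac C{C-1}.$$
In particular, $M\delta\to\infty$ when $C$ is fixed, $\sigma=e^{-\kappa\delta}$ and $\delta\to0$.

ii) If $w$ is nonincreasing, then $M-1>(\gamma-1)\ln C$.

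*Proof.* By Theorem 5, $r(w)<1$.

i) The first identity in (12) gives $d_0<C(1-\sigma)$. By Bernoulli's inequality,
$$1-p_k\ge(1-a_k)^{1/C}=(\sigma B_{k+1}/B_k)^{1/C}.$$
Monotonicity gives $B_0\le Cw_{M-1}/(1-\sigma)=B_{M-1}/(1-\sigma)$. Hence (9) yields
$$C(1-\sigma)>d_0\ge(C-1)\big(\sigma^{M-1}(1-\sigma)\big)^{1/C},$$
and the claim follows by taking logarithms.

ii) Let $b_k=1-z_k$. Since $\rho_k\le1$, equation (5) gives $b_k\ge(1-p_k)b_{k+1}$, so all $b_k$ are positive. From $s_k\ge0$ we get $p_k\le1/\gamma+\sigma b_k/C$. Combining these inequalities,
$$\frac1{b_{k+1}}\ge\frac{1-1/\gamma}{b_k}-\frac\sigma C .$$
Thus $h_k:=\sigma+(1-\sigma)/b_k$ satisfies $h_{k+1}\ge(1-1/\gamma)h_k$, and $h_{M-1}=1$.

The condition $r(w)<1$ means $b_0<p_0$. Since $p_0\le b_0h_0/C$, we have $h_0>C$. Therefore $C(1-1/\gamma)^{M-1}<1$, and the claim follows from $-\ln(1-1/\gamma)\le1/(\gamma-1)$. ∎

Part i) applies to terminal weights, to increasing exponential weights, and to the profile $(1,\dots,1,\lambda,\dots,\lambda)$ of [11], however $\lambda\ge1$ and the split are chosen.

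The constants in Assumption 2 also depend on the stage cost, which can itself be used for design [2]. A simple choice combines well with Theorem 7.

**Corollary 9.** Let Assumptions 1 and 2 hold, and let $M\ge2$ satisfy $M>4\ln C/\ln(1/\sigma)$. For all sufficiently small $q>0$, MPC with stage cost $\ell^q$ and the profile (13) for $(C^q,\sigma^q)$ makes the origin locally asymptotically stable. It does so on all of $\mathbb X$ if $\varepsilon=\infty$.

*Proof.* The cost $\ell^q$ satisfies both assumptions, with constants $(C^q,\sigma^q,\varepsilon^q)$. Its threshold is $4(C^q-1)/(\sigma^{-q}-1)$, which tends to $4\ln C/\ln(1/\sigma)$ as $q\downarrow0$. Apply Theorems 7-i) and 5-i). ∎

Small exponents generally destroy convexity. For linear dynamics, convex constraints and a positive definite quadratic $\ell$, the choice $q=1/2$ preserves it and has threshold $4(\sqrt C-1)/(\sigma^{-1/2}-1)$.

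### C. Certified stability regions

When $\varepsilon<\infty$, the set $\Omega$ may be small. As in [11], we enlarge the certified region by placing $N\ge1$ unweighted stages before the tail. From now on, $w=w^\star$, $M\ge2$ and $M>M_0$. We write
$$W:=W_0,\qquad B:=B_0=\tfrac12(M+4C-2),\qquad \alpha:=\min\{1,\ B(1-r(w^\star))\}>0 .$$
Define
$$V_{N,M}(x;\lambda):=\min_{\boldsymbol u\in\mathbb U_N(x)}\ \sum_{k=0}^{N-1}\ell(x(k),u(k))+\lambda W(x(N)), \tag{16}$$
with $V_{0,M}=\lambda W$, and let $\mu^\lambda_{N,M}$ be the associated feedback. Problem (16) is solved as a single weighted problem of length $N+M$.

**Property 10.** Under Assumptions 1 and 2, for all $x\in\Omega$,
$$W(f(x,\mu_{w^\star}(x)))-W(x)\le-\alpha\,\ell(x,\mu_{w^\star}(x)).$$
Moreover, $\alpha=1$ if $M\ge(4C-2)\sigma/(1-\sigma)$.

*Proof.* Let $l=\ell(x,\mu_{w^\star}(x))$. By (8) and the invariance of $\Omega$, we have $z_0W(x^+)\le W(x)-l$. This proves the inequality if $z_0\ge1$. If $z_0<1$, then $W(x)\le Bl$ and $r(w^\star)=(1-1/B)/z_0$ give
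$$W(x^+)-W(x)\le\Big(\frac{B-1}{z_0}-B\Big)l=-B(1-r(w^\star))\,l .$$
By (14), the stated condition on $M$ is equivalent to $z_0\ge1$, and then $B-(B-1)/z_0\ge1$. ∎

The tail is thus a relaxed CLF, which is the property assumed of the unweighted tail in [11]. The argument of [13], [11] now applies, and we include it for completeness.

**Theorem 11.** Let Assumptions 1 and 2 hold, with $M\ge2$, $M>M_0$, $N\ge1$ and $\lambda\ge1/\alpha$. Under $\mu^\lambda_{N,M}$, the set
$$\tilde\Gamma_N(\lambda):=\{x\in\mathbb X:V_{N,M}(x;\lambda)\le(\lambda+N/B)\beta\}\supseteq\Omega$$
is invariant, problem (16) is recursively feasible on it, and the origin is asymptotically stable on it. Every state that can be steered admissibly in $N$ steps to $\{W<\beta\}$ belongs to $\tilde\Gamma_N(\lambda)$ for all sufficiently large $\lambda$.

*Proof.* Applying $\mu_{w^\star}$ for $j$ steps and using Property 10 and (6), we get
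$$V_{j,M}(x;\lambda)\le\lambda W(x)\le\lambda B\ell^*(x),\qquad x\in\Omega,\quad j\ge0. \tag{17}$$
In particular, $\Omega\subseteq\tilde\Gamma_N(\lambda)$. On $\mathbb X\setminus\Omega$, inequality (6) gives $\ell^*\ge\beta/B$.

Let $x^*(\cdot)$ be an optimal trajectory from $x\in\tilde\Gamma_N(\lambda)$, and suppose that $x^*(N)\notin\Omega$. If $x^*(j)\in\Omega$ for some $j<N$, then
$$\lambda\beta<\lambda W(x^*(N))\le V_{N-j,M}(x^*(j);\lambda)\le\lambda\beta,$$
which is impossible. So each of the first $N$ stages costs at least $\beta/B$. This gives $V_{N,M}(x;\lambda)>(\lambda+N/B)\beta$, again a contradiction. Hence $x^*(N)\in\Omega$.

Shifting the optimal sequence and appending $\mu_{w^\star}(x^*(N))$ now yields
$$V_{N,M}(x^*(1);\lambda)\le V_{N,M}(x;\lambda)-\ell(x,\mu^\lambda_{N,M}(x)). \tag{18}$$
This proves invariance and recursive feasibility. Together with $V_{N,M}\ge\ell^*$, (17) and Assumption 1, it makes $V_{N,M}$ a Lyapunov function.

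Finally, suppose that $x$ can be steered in $N$ steps, at cost $c$, to a state $x'$ with $W(x')<\beta$. Then $V_{N,M}(x;\lambda)\le c+\lambda W(x')\le\lambda\beta$ for all large $\lambda$. ∎

### D. Suboptimality bounds

Let $J^{cl}_\infty(x)$ be the unweighted infinite-horizon cost of $\mu^\lambda_{N,M}$, and let $V_\infty(x)$ be the infimum of the unweighted cost over $\mathbb U_\infty(x)$.

**Proposition 12.** Under the hypotheses of Theorem 11, every $x\in\tilde\Gamma_N(\lambda)$ satisfies
$$J^{cl}_\infty(x)\le V_{N,M}(x;\lambda)\le\frac{V_\infty(x)}{1-e^{-N/\Lambda}},$$
where $\Lambda=\lambda B$ if $x\in\Omega$, and $\Lambda=\lambda B+N$ otherwise.

*Proof.* The first inequality follows by summing (18). Let $v=V_{N,M}(x;\lambda)$, so that $v\le\Lambda\beta/B$ in both cases. Take any $\boldsymbol u\in\mathbb U_\infty(x)$, with stage costs $l_j$ and partial sums $S_j=\sum_{i<j}l_i$.

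Let $j<N$. If $x(j)\in\Omega$, dynamic programming and (17) give $v\le S_j+\lambda Bl_j$. Otherwise $l_j\ge\beta/B\ge v/\Lambda$. In either case $l_j\ge(v-S_j)/\Lambda$, that is,
$$v-S_{j+1}\le(1-1/\Lambda)(v-S_j).$$
Therefore $S_N\ge(1-e^{-N/\Lambda})v$. Taking the infimum over $\boldsymbol u$ completes the proof. ∎

For $\varepsilon=\infty$, choose $\lambda=1$ and $M=\max\{2,\lceil(4C-2)\sigma/(1-\sigma)\rceil\}$. Then $\alpha=1$, $B\le2\gamma$ and $M\le4\gamma$, where $\gamma=C/(1-\sigma)$. Given $\eta>0$, the bound $J^{cl}_\infty\le(1+\eta)V_\infty$ holds on $\mathbb X$ with a total horizon of at most
$$4\gamma+\lceil2\gamma\ln(1+1/\eta)\rceil .$$
Any prescribed accuracy is thus reached with a horizon linear in $\gamma$.

**Remark 13.** The lower bounds are worst-case statements about fixed positive weights and re-optimization at every step. They do not exclude shorter horizons for subclasses, such as linear-quadratic problems, or for the other schemes mentioned in Section I. The entries of $w^\star$ can span many orders of magnitude. In particular, $w^\star_{M-1}\to0$ under fast sampling with a fixed prediction time, so $\beta\to0$ if $\varepsilon$ is finite and fixed. We obtain a region independent of the sampling period only under global controllability.

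## IV. Numerical example

For a four-tank system sampled with $\delta=3$ s, the constants $C=6.9$ and $\sigma=0.93$ are reported in [7]. We evaluate our bounds for the class $\mathcal S(6.9,\,0.93)$. The constants hold only locally for that plant, so for the plant itself the sufficient horizons give local guarantees.

Condition (2) requires $M\ge420$ for uniform weights. Since $M_0\approx313.5$, the profile (13) is stabilizing from $M=314$, and no profile is stabilizing with $M\le297$. With the stage cost $\ell^{1/2}$, the horizon $M=177$ suffices, and Corollary 9 lowers this to $M=107$.

Table I shows the effect of faster sampling when $C$ and $\kappa$ are held fixed. The last two columns tend to $4(C-1)/\kappa\approx975.6$ s, while the two columns before them diverge.

**Table I.** Stabilizing prediction time $M\delta$ in seconds, to within one second.

| $\delta$ (s) | Uniform weights | Nondecreasing weights, lower bound | Profile (13) | All profiles, lower bound |
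|---|---|---|---|---|
| 3 | 1260 | 894 | 942 | 894 |
| 0.3 | 1775 | 1158 | 972 | 967 |
| 0.03 | 2330 | 1718 | 975 | 974 |

The gain is also larger for a large overshoot. For $C=100$ and $\sigma=1/2$, uniform weights need $M=1058$, whereas (13) needs $M=397$.

## V. Conclusions

For globally exponentially controllable systems, we have characterized the worst-case decay of fixed-horizon MPC under arbitrary positive stage-cost weights. An explicit profile removes the logarithmic factor from the stabilizing horizon. Its threshold is within a factor of two of the best possible, and it is asymptotically optimal under fast sampling, where it gives the prediction time $4(C-1)/\kappa$. Nondecreasing weights cannot keep this time bounded. Used as a tail, the profile also yields certified regions and performance bounds under local controllability.

## Appendix

### A. Proof of Lemma 6

Put $\zeta_k=\sigma z_k\ge0$. We have $a_k\in(0,1]$, $a_{M-1}=1$ and $s_{M-1}=0$, which gives the stated values at $M-1$. Let $k\le M-2$. From (4), $1-a_k=\sigma B_{k+1}/B_k$, and therefore
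$$\sigma\rho_ka_k=a_{k+1}(1-a_k). \tag{19}$$

By (5), the inequality $z_k\le(1-c)z_{k+1}+c\rho_k$ holds for $c=p_k$ and for $c=1$. It then also holds for the intermediate value $c=a_k$. With (19), these three cases read
$$C\zeta_k\le(C-a_k)\zeta_{k+1}+a_{k+1}(1-a_k), \tag{20}$$
$$a_k\zeta_k\le a_{k+1}(1-a_k), \tag{21}$$
$$s_k\ge(1-a_k)s_{k+1}. \tag{22}$$
By (22), all $s_k$ are nonnegative. Hence $d_k>0$, $y_k\in(0,1]$ and $1-y_k=Cs_k/d_k$. In particular,
$$g_k=\frac{C(C-1)}{d_kd_{k+1}}\,a_ks_{k+1}.$$

Since $d_k=C-a_k-C\zeta_k$, inequality (20) is equivalent to $d_{k+1}-d_k\le a_ks_{k+1}$. Using $s_{k+1}\le d_{k+1}/C$ gives (9). Multiplying instead by $C(C-1)/(d_kd_{k+1})$ gives (10).

Inequalities (22) and (21) imply $a_{k+1}s_k\ge\zeta_ka_ks_{k+1}$. Multiplying by the same factor, we get $y_{k+1}(1-y_k)\ge\zeta_kg_k$. Thus
$$y_k-y_{k+1}=g_k-y_{k+1}(1-y_k)\le(1-\zeta_k)g_k .$$
Now (11) follows from $1-\zeta_k\le1$ and
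$$1-\zeta_k=s_k+a_k\le\frac{d_k}{C-1}=\frac C{H_k}.$$

Finally, $\sigma/r(w)=C\zeta_0/(C-a_0)=1-d_0/(C-a_0)$. Also
$$\nu=\frac{(C-1)(C-a_0-d_0)}{d_0}=\frac{C(C-1)\zeta_0}{d_0}>0,$$
so $r(w)/\sigma=1+d_0/(C\zeta_0)=1+(C-1)/\nu$. This proves (12). ∎
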